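# The inverse problem for nearest and farthest Voronoi diagrams of closed sets

Claude

*Autonomous unpublished manuscript*

**Abstract** Every closed convex set is a Voronoi cell of a suitable set of points. We ask which whole tessellations are Voronoi diagrams of pairwise disjoint closed sets, and we solve this problem in the plane. Firstly, a locally finite planar tessellation is a nearest Voronoi diagram if and only if its boundaries form a locally finite graph whose edges have finite total curvature and make no zero angles. Tiles with connected interior can be given connected sites, which answers a question of Ponce and Santibáñez on equidistant sets. Secondly, we characterize the planar nearest and farthest diagrams of finitely many disjoint compact sets. In dimension $n\ge3$ our results are local. A Lipschitz function is a difference of convex functions exactly when some vertical rescaling of its graph is locally the equidistant set of two disjoint closed sets. The rescaling cannot be omitted, and we find the exact threshold for a family of hypersurfaces.

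**Key words** Voronoi diagrams – Equidistant sets – Linear inequality systems – DC functions – Total curvature.

**Mathematics Subject Classification (2020)** 52C20, 51M04, 26B25, 68U05

## 1 Introduction

The nearest and farthest Voronoi cells of an infinite set are solution sets of linear semi-infinite systems, a point of view developed by Goberna, Ridolfi and Vera de Serio in [8]. For a single cell the inverse problem is settled. The nearest cells of a point $s$ are the closed convex sets containing $s$ [9]. Its nontrivial farthest cells are the closed convex sets that omit $s$ and are coradiant with respect to it [7]. This paper deals with the inverse problem for the whole diagram. We group the points into disjoint closed sites and ask which tessellations arise. The regions are now unions of cells, they need not be convex, and all of them must be realized at once.

For one-point sites, the recognition problem was studied by Ash and Bolker [3] and, in the farthest case, by Biedl et al. [4]. Polygonal tessellations can be realized with finitely many points per tile [2].

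For arbitrary sites, attention has focused on the *equidistant set* $\{x:d(x,P)=d(x,Q)\}$, whose topology was examined in the 1970s by Wilker [17] and Loveland [10]. In 2014, Ponce and Santibáñez [13] asked for a characterization of the planar sets that are equidistant sets of two disjoint connected closed sets. Vincze [15] realized the convex closed curves, and later papers treat classes of polytopes [16] and of graphs of functions [12].

Several necessary conditions are known. By a theorem of Zajíček [18], the points with more than one nearest point are covered by countably many graphs of differences of convex (DC) functions. Miura and Tanaka [11] described this DC structure in detail. Fox and Veerman [6] proved that equidistant sets on compact Alexandrov surfaces are finite graphs. Thus the necessity part of our Theorem 1(i) is close to known results. What was missing is a converse.

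We prove that in the plane finite total curvature and the absence of zero angles are sufficient (Theorem 1), which answers the question in [13] (Corollary 1). Compact sites require in addition that the unbounded edges stay apart and that their curvature have a finite first moment. Farthest diagrams of compact sites obey one more condition, a bound of $\pi$ on total curvature (Theorem 2). The same constant shows that the planar answer fails in space. For $t>0$, the surface
$$y=t\max\{0,z^2-|x|\}$$
coincides near the origin with the equidistant set of two disjoint closed sets if and only if $t<1$ (Theorem 4).

Protecting vertices by discs and placing mirrored points along edges is a standard device for polygons and meshes [1], [2]. For smooth skeletons, compatibility conditions between radius and curvature belong to the theory of the medial axis [5]. Here the curvature is only a measure. We absorb it by a convex correction of the squared radius and find the sites inside subdifferentials.

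Section 2 contains the notation and three general lemmas. Sections 3 and 4 treat planar nearest and farthest diagrams, respectively. Section 5 concerns higher dimensions, and Section 6 concludes.

## 2 Preliminaries on Voronoi regions

We write $x\cdot y$, $\|x\|$ and $d$ for the Euclidean scalar product, norm and distance, and int, cl, bd, conv for interior, closure, boundary and convex hull. For $p\in\mathbb R^n$, consider the affine function
$$\ell_p(x)=2p\cdot x-\|p\|^2=\|x\|^2-\|x-p\|^2 .$$
The nearest and farthest cells of $s\in T\subset\mathbb R^n$ are
$$V_T(s)=\{x:\ell_t(x)\le\ell_s(x),\ t\in T\},\qquad F_T(s)=\{x:\ell_t(x)\ge\ell_s(x),\ t\in T\}.$$
If $x\in V_T(s)$, then $s$ is the only nearest point of each point of $]x,s]$. If $x\in F_T(s)$, then $s$ is the only farthest point of $s+\lambda(x-s)$ for $\lambda>1$.

A *family of sites* is a locally finite family of at least two pairwise disjoint nonempty closed sets $P_i$. With $T=\bigcup_iP_i$, its *nearest* and *farthest regions* are
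$$V(P_i)=\bigcup_{s\in P_i}V_T(s),\qquad F(P_i)=\bigcup_{s\in P_i}F_T(s).$$
They form the nearest and farthest *diagrams*. The latter is considered only for finitely many compact sites.

A *tessellation* is a locally finite cover of $\mathbb R^n$ by at least two nonempty *tiles* with disjoint interiors, each tile being the closure of its interior. By the uniqueness properties above, the nonempty regions of either diagram form a tessellation, provided there are at least two. The *skeleton* of a diagram or tessellation is the set of points lying in at least two of its members. For a tessellation it is the union of the boundaries of the tiles.

**Lemma 1 (Reduction to the skeleton)** *Let $(R_i)$ be a tessellation and let $P_i\subset\operatorname{int}R_i$ be closed sets with union $T$. If every $x\in\operatorname{bd}R_i$ has a nearest point of $T$ in $P_i$, for all $i$, then $V(P_i)=R_i$ for all $i$.*

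*Proof.* Suppose that $z\in\operatorname{int}R_i$ has a nearest point $t\notin P_i$. The segment $]z,t[$ meets $\operatorname{bd}R_i$ at some $x$, and there is $p\in P_i$ with $\|x-p\|=\|x-t\|$. Since $p\ne t$,
$$\|z-p\|<\|z-x\|+\|x-p\|=\|z-t\|,$$
a contradiction. Hence $R_i\subset V(P_i)$.

Conversely, let $x\in V_T(p)$ with $p\in P_i$. The points of $]x,p]$ lie in no $V(P_j)$ with $j\neq i$, hence in no such $R_j$. So they lie in $R_i$, and so does $x$. □

Let $A$ be a compact set of affine functions. A member of $A$ is *active* at $x$ if it attains $\max_{a\in A}a(x)$. We shall use the following fact.

**(A)** *Let $x_j\to x_0$ with $(x_j-x_0)/\|x_j-x_0\|\to\tau$, and let $a_j$ be active at $x_j$. Every cluster point of $(a_j)$ is active at $x_0$ and maximizes $\tau\cdot\nabla a$ among the functions active at $x_0$.*

Indeed, if $b$ is active at $x_0$, then $a_j-b$ is nonpositive at $x_0$ and nonnegative at $x_j$. The maximal value in (A) is the directional derivative of $\max_{a\in A}a$ at $x_0$ in the direction $\tau$.

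**Lemma 2 (Separated systems)** *Let $g_1,g_2$ be the maxima of two compact sets of affine functions of $(x,y)\in\mathbb R^{n-1}\times\mathbb R$. Assume that all coefficients of $y$ in the first set exceed those in the second. Then $\{g_1=g_2\}$ is the graph of a DC function $f$ on $\mathbb R^{n-1}$, and $\{g_1\ge g_2\}$ is its epigraph.*

*Proof.* After subtracting a common multiple of $y$, the coefficients are at least $\lambda$ and at most $-\lambda$, respectively, for some $\lambda>0$. So $g_1-g_2$ increases in $y$ and has a unique zero $f(x)$.

The convex functions $\max\{g_1,g_2\}\pm\lambda y$ attain their minima in $y$ at $f(x)$. Hence both functions $g_1(x,f(x))\pm\lambda f(x)$ are convex. Their difference is $2\lambda f$. □

As in [8, Section 5], we use the subdifferential of an arbitrary function $k:E\to\mathbb R$, where $E\subset\mathbb R^n$:
$$\partial k(x)=\{v:\ k(y)\ge k(x)+v\cdot(y-x),\ y\in E\}.$$

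**Lemma 3 (From subgradients to sites)** *Let $0\le\lambda_0<\lambda<1$. Consider a family of pairs $(x,S)$, where the $S\subset\partial k(x)$ are uniformly bounded segments, each joining a point of norm at most $\lambda_0$ to a point of norm at least $1$. Assume that $|v\cdot x-k(x)|\le M$ for all these pairs and all $v\in S$.*

*If $|\rho|$ is large, one can choose $v\in S$ for each pair so that $\big|\|v\|^2-\lambda^2\big|\le2M/|\rho|$ and the following holds. In the closure of the set of all the points $\rho v$, the point chosen for $(x,S)$ is nearest to $x$ if $\rho>0$, and farthest from $x$ if $\rho<0$.*

*Proof.* By the intermediate value theorem, $S$ contains $v$ with $\|v\|^2-2(v\cdot x-k(x))/\rho=\lambda^2$. For $y\in E$,
$$\|\rho v-y\|^2=\rho^2\lambda^2+\|y\|^2-2\rho\,\big(k(x)+v\cdot(y-x)\big).$$
For $\rho>0$ this is at least $\rho^2\lambda^2+\|y\|^2-2\rho k(y)$, with equality at $y=x$. The bound does not depend on the pair. For $\rho<0$ the inequality is reversed. □

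## 3 Nearest Voronoi diagrams in the plane

Put $e(\varphi)=(\cos\varphi,\sin\varphi)$. Arcs are simple and parametrized by length. An arc $\gamma$ has *finite total curvature* if $\gamma'=e(\varphi)$ almost everywhere, with $\varphi$ of bounded variation. We take $\varphi$ right continuous, with jumps of size at most $\pi$. The *total curvature* is the variation of $\varphi$ on the open parameter interval, and a jump of size $\pi$ is a *cusp*.

A *star* at $x$ is a union of finitely many, and at least two, arcs of finite total curvature which leave $x$ in different directions and have no other common points. A *network* is a nonempty closed set which, near each of its points, coincides with a star at that point. So it is a locally finite graph without loose ends, cusps or zero angles.

A network has *finite type* if, outside a bounded set, it consists of finitely many (possibly no) half-infinite arcs, its *ends*, which are at positive distance from each other and satisfy
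$$\int_0^\infty s\,|d\varphi|(s)<\infty. \tag{1}$$
Condition (1) means that the end is eventually a graph $y=f(t)$ over an asymptote, with $f,f'\to0$ and $\int^\infty t\,|df'|<\infty$.

### 3.1 Necessary conditions

**Lemma 4 (Local structure)** *Let $A_1,\dots,A_m$ be disjoint compact sets of affine functions on $\mathbb R^2$. Let $\Gamma$ be the set of points at which members of two different $A_i$ are active in $\bigcup A_i$, and let $x_0\in\Gamma$. Assume that the set $N$ of gradients of the functions active at $x_0$ lies on a circle or a parabola.*

*Call a unit vector $\tau$ critical if its scalar product is maximized over $N$ at two points coming from different $A_i$. Then $\Gamma$ coincides near $x_0$ with a star whose directions are the critical vectors.*

*Proof.* A function active at $x_0$ is determined by its gradient. Thus the $A_i$ split $N$ into disjoint compact classes. Critical vectors are outer normals to sides of $\operatorname{conv}N$ whose lengths are bounded below, so there are finitely many. Away from them the class of the maximizers is locally constant. Every class occurs, because each point of $N$ is exposed. Hence there are at least two critical vectors. By (A), every limiting direction of $\Gamma$ at $x_0$ is critical.

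Take coordinates in which $x_0=0$ and a given critical vector is $(1,0)$. The gradients of its two maximizers $a_1\in A_i$ and $a_2\in A_j$ differ only in the second coordinate. Let $g_1,g_2$ be the maxima over small closed neighbourhoods of $a_1$ in $A_i$ and of $a_2$ in $A_j$. By Lemma 2, $\{g_1=g_2\}$ is the graph of a DC function $f$ with $f(0)=0$.

The directional derivatives of $g_1$ and $g_2$ along $(1,0)$ agree, so $f'(0+)=0$. By (A), only members of the two neighbourhoods are active in a small truncated cone about $(1,0)$, its apex excluded. In that cone $\Gamma$ is therefore the graph of $f$. Finally, $f'$ has locally bounded variation. □

**Proposition 1 (Skeletons are networks)** *The nearest skeleton of a planar family of sites is a network. For finitely many compact sites, the nearest skeleton and the farthest one, if nonempty, are networks of finite type.*

*Proof.* Near a given point only the parts of the sites in a large closed disc matter. Apply Lemma 4 to the functions $\ell_p$, or to $-\ell_p$ in the farthest case. The active gradients lie on a circle.

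Now let $T$ be compact and fix a direction, say $(1,0)$. Substituting $x=(1,y)/u$ with $u>0$ gives
$$u\,\ell_p(x)=2p_1+2p_2y-\|p\|^2u. \tag{2}$$
These functions of $(y,u)$ are affine, and different points $p$ give different functions. Those active at $(0,0)$ have the same $p_1$, so their gradients lie on a parabola. The same holds for their negatives.

Thus the transformed skeleton either misses a neighbourhood of $(0,0)$ or is a star there. Two active points have different $p_2$, so each critical vector has a nonzero $u$-component. The arcs in $u>0$ are therefore graphs $y=G(u)$, with $G(0)=0$, with $G'$ of bounded variation, and with different values $G'(0+)$.

In the original coordinates they are the graphs of $f(t)=tG(1/t)$. We have $f(t)\to G'(0+)$ and $t\,|df'|=|dG'|$. So they satisfy (1) and have different asymptotes. Compactness of the circle of directions completes the proof. □

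### 3.2 Construction of the sites

We first realize a single arc, in one of two normalized situations:

- *Bounded case:* $J=[0,1]$ and $f(0)=f(1)=0$.
- *Unbounded case:* $J=[0,\infty[$, $f(0)=0$ and $f'(t)\to0$ as $t\to\infty$.

In both cases $f$ is Lipschitz on $J$. Let $0<r_0,r_1\le1/3$ and $0<h\le\min\{r_0,r_1\}/10$. Let $B_0$ be the open disc of radius $r_0$ about $(0,0)$, and put $m_0=\sqrt{r_0^2-h^2}$.

In the bounded case, $B_1$ is the open disc of radius $r_1$ about $(1,0)$ and $m_1=1-\sqrt{r_1^2-h^2}$. In the unbounded case, $r_1$ is omitted, $B_1=\{(\xi,\zeta):\xi>1\}$ and $m_1=1$. Define the *box*
$$Z=\;]m_0-h,m_1+h[\;\times\;]-2h,2h[.$$
Its short sides lie in $B_0$ and $B_1$.

**Lemma 5 (Realization of one arc)** *Assume that $\eta:=\int_J(1+t)\,|df'|\le h/100$. There are open discs $D_t$ centred at $(t,f(t))$, $t\in J$, such that $D=B_0\cup B_1\cup\bigcup_tD_t$ has the following properties:*

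*(i) each circle $\operatorname{bd}D_t$ contains two points of $Z\setminus D$, one above and one below the graph of $f$;*

*(ii) $D\subset B_0\cup B_1\cup Z$;*

*(iii) the vertical segment from a point of $Z\setminus D$ to the nearer long side of $Z$ misses $D$.*

*Proof.* Let $k$ be the convex function with $k''=|f''|$ and $k(0)=0$, normalized by $k(1)=0$ in the bounded case and by $k'(\infty)=0$ in the unbounded one. The functions $k\pm f$ are convex and nonpositive, and
$$|f'(t)|,\ |k'(t)|\le\frac{\eta}{\max\{1,t\}},\qquad |f(t)|\le-k(t)\le\eta\min\{t,1\}. \tag{3}$$
In the bounded case we also have $-k(t)\le\eta(1-t)$. In the unbounded case $k\pm f$ are nonincreasing.

Let $m(t)$ be the point of $[m_0,m_1]$ nearest to $t$, and define the radius of $D_t$ by
$$r(t)^2=h^2+(t-m(t))^2+f(t)^2-4hk(t).$$
Then $r\ge h$ and $D_0=B_0$. In the bounded case $D_1=B_1$.

A point $(\xi,\zeta)$ lies in $D_t$ exactly when
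$$w_t(\xi,\zeta):=q_\xi(t)+\zeta^2-h^2+2\big(2hk(t)-\zeta f(t)\big)$$
is negative, where $q_\xi(t)=(\xi-t)^2-(t-m(t))^2$. Since $q_\xi'(t)=2(m(t)-\xi)$, the function $t\mapsto w_t(\xi,\zeta)$ is convex whenever $|\zeta|\le2h$.

(i) Fix $t$ and use right derivatives, or left derivatives if $t$ is the right endpoint of $J$. For $|\zeta|\le 2h$ put
$$\xi(\zeta)=m(t)+2hk'(t)-\zeta f'(t).$$
Then $t$ minimizes $s\mapsto w_s(\xi(\zeta),\zeta)$ on $J$. By (3), $|\xi(\zeta)-m(t)|\le4h\eta/\max\{1,t\}$, and therefore
$$\big|w_t(\xi(\zeta),\zeta)-(\zeta^2-h^2)\big|\le12h\eta+8h\eta\le h^2/5 .$$
So $w_t(\xi(\zeta),\zeta)$ vanishes for some $\zeta\in\,]h/2,2h[$ and for some $\zeta\in\,]-2h,-h/2[$.

The two resulting points lie in $Z\cap\operatorname{bd}D_t$, on opposite sides of the graph, and in no $D_s$. In the unbounded case they also avoid $B_1$, because $\xi(\zeta)\le m(t)\le1$.

(ii) Let $(\xi,\zeta)\notin B_0\cup B_1\cup Z$. We show that $w_t\ge0$ at this point for every $t$.

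Suppose that $|\zeta|<2h$. If $\xi\le m_0-h$, the convex function $t\mapsto w_t$ has positive derivative at $0$, so $w_t\ge w_0\ge0$. The alternative $\xi\ge m_1+h$ occurs only in the bounded case and is symmetric.

Suppose that $|\zeta|\ge2h$, and put $\varepsilon=2\eta|\zeta|$. By (3),
$$2|2hk(t)-\zeta f(t)|\le2\varepsilon\min\{t,1\}.$$
If $\xi\le m_0-\varepsilon$, then $q_\xi'\ge2\varepsilon$, and again $w_t\ge w_0\geq 0$. In the bounded case, $\xi\ge m_1+\varepsilon$ is symmetric.

In the remaining cases $\xi$ is within $\varepsilon$ of $[m_0,m_1]$, so $q_\xi(t)\ge-2\varepsilon$ for $t\le1$. For $t>1$ we are in the unbounded case, where $\xi\le1$ and $q_\xi(t)\ge0$. Hence $w_t\ge\zeta^2-h^2-8\eta|\zeta|>0$.

(iii) A point of $Z$ with $|\zeta|\le\eta$ belongs to $D_\xi$. If $|\zeta|>\eta$, increasing $|\zeta|$ increases the distance to every centre and leaves $\xi$ unchanged. □

**Theorem 1 (Inverse problem for nearest diagrams)** *Let $(R_i)$ be a tessellation of $\mathbb R^2$ with skeleton $\Gamma$.*

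*(i) It is the nearest diagram of a family of sites if and only if $\Gamma$ is a network.*

*(ii) It is the nearest diagram of a finite family of compact sites if and only if $\Gamma$ is a network of finite type.*

*In both cases the sites can be chosen so that $P_i$ is connected whenever $\operatorname{int}R_i$ is connected.*

*Proof.* Necessity is Proposition 1. For the converse, let $\Gamma$ be a network and let $d_\Gamma$ be its length metric, taken to be infinite between different components. There is a continuous function $c:\mathbb R^2\to\,]0,1]$ such that
$$\|x-y\|\ge c(x)\min\{d_\Gamma(x,y),1\},\qquad x,y\in\Gamma. \tag{4}$$
Otherwise two sequences with a common limit would satisfy $\|x_j-y_j\|/d_\Gamma(x_j,y_j)\to0$, which is impossible in a star.

*Step 1: subdivision.* Write $\Gamma$ as a locally finite union of compact edges. For each edge $E$ put $c_E=\min_Ec$. Cut $E$ into finitely many arcs of length at most $1$ and total curvature at most $10^{-5}c_E^2$, with the larger corners placed at cut points.

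We refine these arcs into *pieces* so that the lengths of adjacent pieces have ratio at most $2$. At each endpoint $v$ choose $a_v>0$ no larger than a quarter of the length of any arc at $v$. On an arc whose two values are $a\le a'$, cut off lengths $a,2a,\dots,2^ja$ from the first end, where $a'/2<2^ja\le a'$, and length $a'$ from the other end. Divide the remainder into equal parts of length between $a'/2$ and $a'$.

From now on, *vertices* are the endpoints of pieces.

*Step 2: discs, boxes and sites.* Let $l_v$ be the least length of a piece at the vertex $v$. Let $B_v$ be the open disc about $v$ of radius $r_v=c(v)l_v/3$. By (4), the other vertices and the pieces not containing $v$ are at distance at least $3r_v$ from $v$. In particular, these discs have disjoint closures.

Let $\sigma\subset E$ be a piece with chord length $L$. At both of its endpoints $c_EL/6\le r_v\le L/3$. The piece is a graph over its chord, and the variation of its slope is at most twice its total curvature. After scaling by $1/L$, Lemma 5 applies with these two discs and height $h_\sigma/L$, where $h_\sigma=c_E^2L/200$. Let $Z_\sigma$ and $D_\sigma$ be the resulting sets in the original scale.

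Each point of $\operatorname{cl}Z_\sigma$ is within $3h_\sigma$ of a point of $\sigma$ whose distance along $\sigma$ to both endpoints is at least $c_EL/8$. By (4), the latter point is at distance at least $25h_\sigma$ from every other piece. So the points of $\operatorname{cl}Z_\sigma$ are strictly nearer to $\sigma$ than to any other piece. Consequently:

- the closed boxes are pairwise disjoint;
- $\operatorname{cl}Z_\sigma$ meets $\Gamma$ only in $\sigma$;
- $\operatorname{cl}Z_\sigma$ misses $\operatorname{cl}B_v$ unless $v$ is an endpoint of $\sigma$.

Put $U=\bigcup_\sigma D_\sigma$ and $P_i=R_i\setminus U$. Since $U$ is open and contains $\Gamma$, the set $P_i$ is closed and lies in $\operatorname{int}R_i$.

For $x\in\sigma$, the two points given by Lemma 5(i) lie outside $U$, by Lemma 5(ii) and the properties just listed. They lie on the boundary of an open disc contained in $U$ and centred at $x$. So they are nearest points of $T=\bigcup P_i$ to $x$, one in each of the tiles lying along $\sigma$.

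Every tile containing $x$ contains a sector of the star at $x$, and therefore lies along some piece through $x$. Lemma 1 now gives $V(P_i)=R_i$, which proves (i).

*Step 3: connectedness.* Let $W\supset U$ be the union of all discs $B_v$ and all boxes. By Lemma 5(iii), each point of $P_i$ can be joined to $R_i\setminus W$ within $P_i$. So it is enough to consider $R_i\setminus W$.

Each piece is almost straight and crosses each of its two end circles once. Hence $\Gamma$ and the circles $\operatorname{bd}B_v$ cut $\operatorname{cl}W$ into a locally finite family of closed parts: the sectors of the discs, and the halves of the boxes outside the discs. Each part meets $\operatorname{bd}W$ in one arc and, apart from its points on $\Gamma$, lies in the interior of one tile. Two parts that share a point outside $\Gamma$ also share a point of $\operatorname{bd}W$.

Suppose that $R_i\setminus W$ is split into two disjoint nonempty closed sets. Attach each part lying in $R_i$, with $\Gamma$ removed, to the set containing its arc. This splits $\operatorname{int}R_i$ into two disjoint nonempty relatively closed sets. Hence $P_i$ is connected if $\operatorname{int}R_i$ is.

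*Step 4: compact sites.* If $\Gamma$ has finite type, (4) holds with a constant $c$, and $\Gamma$ has finite total curvature. We can therefore choose all pieces with lengths in $[l,2l]$ for one small $l$. Define the discs $B_v$ as before.

Choose a finite set $\Theta$ of unit vectors which contains the limiting directions of the ends and makes
$$C=\{x:\tau\cdot x\le M,\ \tau\in\Theta\}$$
bounded. On an end with direction $\tau$, let $v$ be the last vertex with $\tau\cdot v\le M-1$. Merge everything beyond $v$ into one unbounded piece $\sigma$.

Use $v$ as origin, $\tau$ as first axis, the scale $L=M-\tau\cdot v\in[1,2]$, and $h_\sigma=c^2l/200$. By (1), the unbounded case of Lemma 5 applies for large $M$, with $B_1=\{x:\tau\cdot x>M\}$. Since $r_v\ge cl/3$, the estimates $3h_\sigma$ and $25h_\sigma$ of Step 2 remain valid.

For large $M$, the closures of the remaining vertex discs and of the boxes of bounded pieces lie in $\operatorname{int}C$. The box of an unbounded piece leaves $C$ only through the side normal to its own direction.

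Add $\mathbb R^2\setminus C$ to $U$ and $W$, and regard it as the disc of a vertex at infinity. Its sectors lie between consecutive ends. If there are no ends, it is a single part with connected boundary. Steps 2 and 3 then apply and give sites contained in $C$. By local finiteness there are finitely many of them. □

**Corollary 1 (The problem of Ponce and Santibáñez)** *A closed set $E\subset\mathbb R^2$ is the equidistant set of two disjoint nonempty connected closed sets if and only if it is homeomorphic to a circle or a line, has locally finite total curvature, and has no cusps. The two sets can also be taken compact if and only if, in addition, $E$ has finite type.*

*Proof.* By the Jordan curve theorem on the sphere, such a curve is the skeleton of two tiles with connected interiors. So Theorem 1 applies.

Conversely, let $E$ be the equidistant set of connected sites $P$ and $Q$. By Proposition 1 it is a network, of finite type if the sites are compact. The set $\{d(\cdot,P)<d(\cdot,Q)\}$ is connected, since each of its points is joined to $P$ by a segment inside it. The same holds with $P$ and $Q$ interchanged.

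These two open sets alternate around each star. If a star had four or more arcs, a path joining two sectors of the first set would close up, through the centre, to a Jordan curve separating the second set. Hence $E$ is a one-dimensional manifold. Two components of $E$ would cut the plane into at least three parts, so $E$ is connected. □

**Example 1** The graph of $x^3\sin(1/x)$, extended by $0$ at the origin, is of class $C^1$ but is not an equidistant set of disjoint closed sets. The graph of $x\sqrt{|x|}$ is the equidistant set of two disjoint connected closed sets, although its curvature is unbounded with both signs. It has no asymptotes, so the two sets cannot both be compact.

## 4 Farthest Voronoi diagrams in the plane

An *admissible tree* is a connected network of finite type, without cycles, in which every path joining two ends has total curvature less than $\pi$. Turns at branch points are included in that curvature. The next two lemmas explain the constant $\pi$ from opposite sides.

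**Lemma 6 (Curvature bound)** *Let $\gamma$ be a compact arc of finite total curvature without cusps, and let $\delta>0$. Assume that a set $N(x)$ of unit vectors is assigned to each point $x$ of $\gamma$, so that:*

*(a) $(u-\tilde u)\cdot(x-\tilde x)\ge0$ for $u\in N(x)$ and $\tilde u\in N(\tilde x)$;*

*(b) for each direction $\tau$ in which $\gamma$ leaves $x$, the maximum of $\tau\cdot u$ over $N(x)$ is attained at two points at distance at least $\delta$.*

*Write this maximum as $\cos\beta(x,\tau)$, with $0<\beta<\pi$. If $\tau$ and $\tilde\tau$ point into the subarc with endpoints $x$ and $\tilde x$, its total curvature is at most $\beta(x,\tau)+\beta(\tilde x,\tilde\tau)-\pi$. In particular, it is less than $\pi$.*

*Proof.* Let $I(x,\tau)$ be the open arc of the unit circle with centre $\tau$ and half-width $\beta(x,\tau)$. It is a component of the complement of $N(x)$, and $\sin\beta\ge\delta/2$. At an interior point $x$ the two directions $\tau^\pm$ differ, so their arcs are disjoint. Thus
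$$\text{(turning angle at }x)\le\pi-\beta(x,\tau^+)-\beta(x,\tau^-). \tag{5}$$

Consider a subarc of total curvature less than $\delta/2$, and put $a=(\tilde x-x)/\|\tilde x-x\|$. Then $a\in I(x,\tau)$ and $-a\in I(\tilde x,\tilde\tau)$. By (a) and (b), there is $\alpha\in\,]-1,1[$ such that $a\cdot u\le\alpha\le a\cdot\tilde u$ for all $u\in N(x)$ and $\tilde u\in N(\tilde x)$.

The cap $\{v:a\cdot v>\alpha\}$ therefore lies in $I(x,\tau)$, and the opposite cap lies in $I(\tilde x,\tilde\tau)$. So the complement of $I(\tilde x,\tilde\tau)$ is contained in $\operatorname{cl}I(x,\tau)$, that is,
$$\angle(\tau,-\tilde\tau)\le\beta(x,\tau)+\beta(\tilde x,\tilde\tau)-\pi. \tag{6}$$
Add (5) and (6) along a fine partition. The right-hand sides telescope, and the supremum of the left-hand sums is the total curvature. □

An admissible tree with $m$ ends divides the plane into $m$ closed *faces*, each bounded by the path joining two consecutive ends. Call a point of the tree *smooth* if its star has just two arcs and their directions are opposite. All but countably many points are smooth.

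**Lemma 7 (Unit subgradients on a tree)** *Let $\Gamma$ be an admissible tree with faces $S_1,\dots,S_m$. There are a function $k:\Gamma\to\mathbb R$, a constant $M$ and pairwise disjoint closed arcs $G_1,\dots,G_m$ of the unit circle, possibly single points, with the following property. For each smooth $x\in\operatorname{bd}S_j$ there is $u\in G_j\cap\partial k(x)$ with $|u\cdot x-k(x)|\le M$.*

*Proof.* Let $\pi-2b$ be the largest total curvature of a path joining two ends, so that $b>0$. For a smooth point $x$ with unit tangent $\tau$, let $\kappa(x,\tau)$ be the largest total curvature of a half-infinite path leaving $x$ in the direction $\tau$. Put
$$\beta(x,\tau)=\frac\pi2+\frac{\kappa(x,\tau)-\kappa(x,-\tau)}2\in[b,\pi-b].$$
Define $I(x,\tau)$ as in the previous proof. The arcs $I(x,\tau)$ and $I(x,-\tau)$ are disjoint and have the same two endpoints.

Suppose that a path of total curvature $\omega$ leads from $(x,\tau)$ to $(\tilde x,\tilde\tau)$, both tangents now pointing forward. Then
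$$\kappa(x,\tau)\ge\omega+\kappa(\tilde x,\tilde\tau),\qquad\kappa(\tilde x,-\tilde\tau)\ge\omega+\kappa(x,-\tau),$$
with equalities if the path has no branch point. Hence $\beta(x,\tau)-\beta(\tilde x,\tilde\tau)\ge\omega\geq\angle(\tau,\tilde\tau)$, and so
$$I(\tilde x,\tilde\tau)\subset I(x,\tau). \tag{7}$$

Since $\Gamma$ is a tree and $\cos\beta(x,\tau)$ is odd in $\tau$, integration from a base point defines a function $k$ whose derivative in the direction $\tau$ is $\cos\beta(x,\tau)$ almost everywhere. If $u$ is an endpoint of $I(x,\pm\tau)$, then (7) gives $u\cdot\tilde\tau\le\cos\beta(\tilde x,\tilde\tau)$ along every path leaving $x$. Integrating, we get $u\in\partial k(x)$.

Let $x=\gamma(s)$ lie on an end. For almost every $t<s$,
$$|u\cdot\gamma'(t)-(k\circ\gamma)'(t)|\le2\,|d\varphi|(]t,\infty[).$$
The right-hand side is integrable by (1). So $u\cdot x-k(x)$ is bounded on the ends, and hence on $\Gamma$.

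Finally, let $I_j$ be the open arc of half-width $b$ about the limiting direction of the $j$th end. By (7), $I_j\subset I(x,\tau)$ whenever $\tau$ points toward that end. Hence the $I_j$ are pairwise disjoint. Number the ends counterclockwise, with $S_j$ between ends $j$ and $j+1$, and let $G_j$ be the closed gap from $I_j$ to $I_{j+1}$.

If $x\in\operatorname{bd}S_j$ and $\tau$ points toward end $j$, then $I(x,\tau)$ contains $I_j$ and misses $I_{j+1}$. So one of its endpoints lies in $G_j$. □

**Theorem 2 (Inverse problem for farthest diagrams)** *A tessellation of $\mathbb R^2$ is the farthest diagram of a finite family of compact sites if and only if its skeleton is contained in an admissible tree. If the skeleton is connected, this holds if and only if it is itself an admissible tree.*

*Proof. Sufficiency.* It is enough to realize the faces of an admissible tree, since the sites of the faces forming one tile can then be merged.

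At each smooth point, Lemma 7 gives two unit subgradients lying in different arcs $G_j$. The chords joining these pairs have lengths bounded below, so their midpoints have norm at most some $\lambda_0<1$. Apply Lemma 3, with $\rho<0$, to the two halves of each chord. If $\lambda$ is close to $1$ and $|\rho|$ is large, each chosen $v$ is uniformly close to the unit endpoint of its half-chord. Let $P_j$ be the closure of the set of points $\rho v$ whose endpoint lies in $G_j$.

A line strictly separates $G_j$ from the other arcs. Hence a line strictly separates $P_j$ from the other sites. By Lemma 2, $F(P_j)$ is an epigraph in suitable coordinates, and its interior meets no other region.

By Lemma 3, the bounding graph contains the smooth points of $\operatorname{bd}S_j$. It thus contains this whole properly embedded line, and so equals it. Therefore $F(P_j)$ is either $S_j$ or the closure of its complement. If $m=2$, interchange the sites if necessary. If $m\ge3$, the second alternative would place smooth points of the tree, which lie in two regions, in $\operatorname{int}F(P_j)$. Hence $F(P_j)=S_j$.

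*Necessity.* By Proposition 1, the skeleton $\Gamma$ is a network of finite type. From any point, the open ray directed away from one of its farthest points misses $\Gamma$. So $\Gamma$ has no cycle.

Put $r(x)=\max_{p\in T}\|x-p\|$, and let $N(x)$ consist of the vectors $(x-p)/r(x)$ with $p$ farthest from $x$. These are subgradients of the convex function $r$, which gives condition (a) of Lemma 6. Lemma 4 gives condition (b) on every compact arc of $\Gamma$.

Let $\gamma$ join two ends, with $\gamma'=e(\varphi)$, and let $\beta(s)$ be the angle for the forward direction. By Lemma 6 and (5), $\beta$ is nonincreasing and $-d\beta-|d\varphi|$ is a nonnegative measure.

The points $p_\pm=\gamma-r\,e(\varphi\pm\beta)$ are farthest from $\gamma$, so
$$(p_\pm(s)-p_\pm(t))\cdot(\gamma(s)-\gamma(t))\le0.$$
Since $(r\circ\gamma)'=\cos\beta$, we obtain, almost everywhere,
$$0\ge p_\pm'\cdot\gamma'=\sin^2\beta+r\sin\beta\,(\beta'\pm\varphi').$$
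So the above measure has density at least $(\sin\beta)/r>0$, and
$$\int|d\varphi|<\beta(-\infty)-\beta(+\infty)\le\pi .$$
Thus a connected farthest skeleton is an admissible tree.

It remains to enlarge an arbitrary farthest skeleton to a connected one. Farthest points are extreme points of $\operatorname{conv}T$ [8, Proposition 1], and in the plane the extreme points form a closed set. So we may discard all other points of $T$. If two points remain, $\Gamma$ is a line. Otherwise, by (2) and Lemma 4, the $m$ ends of $\Gamma$ correspond to the sides of $\operatorname{conv}T$ whose endpoints lie in different sites.

Deleting these open sides from $\operatorname{bd}\operatorname{conv}T$ leaves $m$ disjoint closed arcs, possibly single points. Let $Q_1,\dots,Q_m$ be their intersections with $T$. Each arc is connected and is covered by the disjoint closed sets obtained by adding to each $P_i$ the sides with both endpoints in $P_i$. So each $Q_j$ lies in a single $P_i$.

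The farthest skeleton $\tilde\Gamma$ of $(Q_j)$ therefore contains $\Gamma$, and it also has $m$ ends. Far out in the directions between two consecutive ends, the farthest points belong to the corresponding $Q_j$. Hence the complement of $\tilde\Gamma$ has at least $m$ components. A network without cycles, with $m$ ends and $q$ components, has $m-q+1$ complementary components. So $q=1$, and $\tilde\Gamma$ is an admissible tree. □

**Example 2** For every $t>0$, the graph of $t\exp(-x^2)$ is the nearest skeleton of two disjoint compact connected sets. Its total curvature is four times the arctangent of its largest slope. So it is a farthest skeleton exactly when $t<\sqrt{\mathrm e/2}$.

## 5 Equidistant hypersurfaces

Call a subset of $\mathbb R^n$ *equidistant near* one of its points if it coincides there with the equidistant set of two disjoint nonempty closed sets. By Corollary 1, a Lipschitz graph in the plane has this property exactly when it is DC. In general this remains true up to a rescaling.

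**Theorem 3 (Lipschitz equidistant graphs)** *Let $f$ be Lipschitz near $0\in\mathbb R^{n-1}$, with $f(0)=0$. The following statements are equivalent:*

*(i) $f$ is DC near $0$.*

*(ii) The graph of $tf$ is equidistant near the origin for all sufficiently small $t>0$.*

*(iii) The graph of $tf$ is equidistant near the origin for some $t>0$.*

*Proof.* (i)⇒(ii). For small $t$, write $tf=g_1-g_2$ on a ball about $0$, where $g_1,g_2$ are convex with Lipschitz constant $\lambda_0/2<1/2$. On the graph $E$ of $tf$ over this ball, put
$$k(x,y)=2g_1(x)-y=2g_2(x)+y.$$
For $a_i\in\partial g_i(x)$, the vectors $(2a_1,-1)$ and $(2a_2,1)$ belong to $\partial k(x,y)$. The segment joining them has horizontal components of norm at most $\lambda_0$.

Apply Lemma 3, with $\rho>0$, to its two halves. For large $\rho$, the last coordinates of the chosen points are bounded away from zero, with opposite signs on the two halves. By Lemma 2, the equidistant set of the two resulting compact sets is a graph over $\mathbb R^{n-1}$. It contains $E$.

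(ii)⇒(iii) is trivial.

(iii)⇒(i). We may assume that $t=1$ and that the sites $P,Q$ are compact, at distance $\delta>0$. Let $L$ be a Lipschitz constant of $f$. Write the sites as finite unions of compact sets $P_a$ and $Q_b$ of diameter at most $\varepsilon<\delta/(4(1+L))$.

In a small open ball about $0$, let $C_{ab}$ be the set of $x$ such that $(x,f(x))$ is equidistant from $P_a$ and $Q_b$. These finitely many relatively closed sets cover the ball, and so do those among them with nonempty interior.

Take one of the latter, choose $p\in P_a$ and $q\in Q_b$, and write $p-q=(v,v_n)$. The function $d(\cdot,Q_b)^2-d(\cdot,P_a)^2$ vanishes on an open part of the graph. It differs from the linear function with gradient $2(p-q)$ by a $4\varepsilon$-Lipschitz function. Moving along the graph in the horizontal direction $v$ gives
$$\|v\|\le L|v_n|+2\varepsilon(1+L).$$
Since $\|v\|+|v_n|\ge\delta$, we get $|v_n|>2\varepsilon$. So Lemma 2 applies to $P_a$ and $Q_b$, and $f$ agrees with a DC function on $C_{ab}$.

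Finally, a continuous function on an open convex set which agrees at each point with one of finitely many DC functions is DC [14, Lemma 4.8]. □

For $n\ge3$ the rescaling is needed. A DC hypersurface can contain a fixed planar profile at scales much smaller than the distance to a singular point, and this profile must obey the curvature bound of Section 4.

**Theorem 4 (Exact threshold for concentrated profiles)** *Let $n\ge3$ and let $\psi:\mathbb R\to\mathbb R$ be DC with compact support. For $(x,z)\in\mathbb R\times\mathbb R^{n-2}$, put*
$$f(x,z)=\|z\|^2\,\psi\big(x/\|z\|^2\big)\quad(z\neq0),\qquad f(x,0)=0 .$$
*Then $f$ is DC. Its graph is equidistant near the origin if and only if the graph of $\psi$ has total curvature less than $\pi$.*

*Proof.* Write $\psi=\psi_1-\psi_2$, with each $\psi_i$ convex and affine near $\pm\infty$. Each $\psi_i$ is a supremum of functions $s\mapsto as-b$ with $|a|,|b|\le M$. The corresponding suprema of $ax+(M-b)\|z\|^2$ are convex, and their difference is $f$.

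Let $\Gamma$ be the graph of $\psi$. After reordering the coordinates, the graph of $f$ is the closure of
$$\{(\|z\|^2X,z):X\in\Gamma,\ z\ne0\}\subset\mathbb R^2\times\mathbb R^{n-2}.$$

*Necessity.* Let $P,Q$ be the sites, and let $N_0$ be the set of nearest points of the origin in $P\cup Q$. Choose a unit vector $\theta\in\mathbb R^{n-2}$ at which the support function of the projection of $N_0$ onto $\mathbb R^{n-2}$ is differentiable. All maximizers of $(0,\theta)\cdot p$ over $N_0$ then have the same second component $\bar p$. Since they also have the same norm, they are of the form $(\alpha u,\bar p)$, with a fixed $\alpha\ge0$ and $\|u\|=1$.

For $X\in\Gamma$ put $x_j(X)=(X/j^2,\theta/j)$. Fix a free ultrafilter on $\mathbb N$. By (A), the limit along it of any sequence of nearest points of $x_j(X)$ is one of these maximizers. Let $N(X)$ be the set of the resulting vectors $u$.

Suppose that $\Gamma$ leaves $X$ in the direction $\tau$. For large $j$, the squared distances to $P$ and $Q$ agree along the curve $x_j(\cdot)$ near $X$. So they have the same directional derivative at $x_j(X)$ along $(\tau,0)$. This means that $(\tau,0)\cdot p$ attains its maximum over the nearest points of $x_j(X)$ both in $P$ and in $Q$.

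The limits of these two maximizers are at distance at least $d(P\cap N_0,Q\cap N_0)>0$. Hence $\alpha>0$, and condition (b) of Lemma 6 holds.

Nearest points $p_j$ of $x_j(X)$ and $\tilde p_j$ of $x_j(\tilde X)$ satisfy $(p_j-\tilde p_j)\cdot(X-\tilde X,0)\ge0$. Passing to the limit gives condition (a). Now apply Lemma 6 to an arc containing all the curvature of $\Gamma$.

*Sufficiency.* Here $\Gamma$ is an admissible tree with two faces. Let $k_0$, $M$, $G_1$, $G_2$ be given by Lemma 7. On
$$E=\{(\|z\|^2X,z):X\in\Gamma,\ 0<\|z\|\le\varepsilon\}$$
define $k(\|z\|^2X,z)=\|z\|^2(k_0(X)+M)$.

Let $X$ be smooth, let $u$ be one of its two unit subgradients from Lemma 7, and put $a=M+k_0(X)-u\cdot X\in[0,2M]$. Then
$$k(Y,w)\ge u\cdot Y+a\|w\|^2,\qquad (Y,w)\in E,$$
with equality at $x=(\|z\|^2X,z)$. The right-hand side is convex. Hence $v=(u,2az)$ belongs to $\partial k(x)$, and $v\cdot x-k(x)=a\|z\|^2$ is bounded.

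The two subgradients obtained in this way have norm at least $1$. They lie within $4M\varepsilon$ of $G_1\times\{0\}$ and $G_2\times\{0\}$, respectively. For small $\varepsilon$, Lemma 3 therefore applies to the two halves of the segment joining them.

Take $\lambda$ close to $1$, $\varepsilon$ small and $\rho>0$ large. The chosen points are then uniformly close to $G_1\times\{0\}$ and $G_2\times\{0\}$. So the two resulting compact sites are strictly separated by a hyperplane. By Lemma 2, their equidistant set is a topological hypersurface. It contains $\operatorname{cl}E$, so by invariance of domain it coincides with the graph of $f$ near the origin. □

**Example 3** For $\psi(s)=t\max\{0,1-|s|\}$ with $t>0$, the total curvature is $4\arctan t$. So $y=t\max\{0,z^2-|x|\}$ is equidistant near the origin exactly when $t<1$. These semialgebraic surfaces are all affinely equivalent. Hence being locally equidistant is not an affine invariant in $\mathbb R^3$, whereas in the plane it is, by Theorem 1.

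## 6 Conclusions

In the plane, the inverse problem for diagrams of disjoint sites has a complete geometric answer. Nearest diagrams of closed sites are characterized by a local condition, compact sites add conditions at infinity, and farthest diagrams add the curvature bound $\pi$. In each construction the sites are found by intersecting a circle or sphere with the solution set of a linear semi-infinite system indexed by the skeleton.

For $n\ge3$ we do not characterize all Voronoi diagrams. Theorem 3 identifies the local regularity of Lipschitz equidistant graphs. Theorem 4 shows that a full characterization cannot be affinely invariant, so it must involve more than DC regularity.

## References

1. Abdelkader, A., Bajaj, C.L., Ebeida, M.S., Mahmoud, A.H., Mitchell, S.A., Owens, J.D., Rushdi, A.A.: VoroCrust: Voronoi meshing without clipping. ACM Trans. Graph. **39** (2020)
2. Aloupis, G., Pérez-Rosés, H., Pineda-Villavicencio, G., Taslakian, P., Trinchet, D.: Fitting Voronoi diagrams to planar tesselations. arXiv:1308.5550 (2013)
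3. Ash, P.F., Bolker, E.D.: Recognizing Dirichlet tessellations. Geom. Dedicata **19**, 175–206 (1985)
4. Biedl, T., Grimm, C., Palios, L., Shewchuk, J., Verdonschot, S.: Realizing farthest-point Voronoi diagrams. Proc. 28th Canadian Conference on Computational Geometry (2016)
5. Damon, J.: Smoothness and geometry of boundaries associated to skeletal structures I: sufficient conditions for smoothness. Ann. Inst. Fourier **53**, 1941–1985 (2003)
6. Fox, L.S., Veerman, J.J.P.: Equidistant sets on Alexandrov surfaces. arXiv:2205.09155 (2022)
7. Goberna, M.A., Martínez-Legaz, J.E., Todorov, M.I.: On farthest Voronoi cells. Linear Algebra Appl. **583**, 306–322 (2019)
8. Goberna, M.A., Ridolfi, A.B., Vera de Serio, V.N.: Selected applications of linear semi-infinite systems theory. Vietnam J. Math. **48** (2020)
9. Goberna, M.A., Rodríguez, M.M.L., Vera de Serio, V.N.: Voronoi cells via linear inequality systems. Linear Algebra Appl. **436**, 2169–2186 (2012)
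10. Loveland, L.D.: When midsets are manifolds. Proc. Amer. Math. Soc. **61**, 353–360 (1976)
11. Miura, T., Tanaka, M.: Delta-convex structure of the singular set of distance functions. Math. Ann. **388** (2024)
12. Nagy, Á., Oláh, M., Stoika, M., Vincze, Cs.: On a special class of equidistant sets in the Euclidean space. arXiv:2605.22451 (2026)
13. Ponce, M., Santibáñez, P.: On equidistant sets and generalized conics: the old and the new. Amer. Math. Monthly **121**, 18–32 (2014)
14. Veselý, L., Zajíček, L.: Delta-convex mappings between Banach spaces and applications. Dissertationes Math. **289** (1989)
15. Vincze, Cs.: On convex closed planar curves as equidistant sets. arXiv:1705.07119 (2017)
16. Vincze, Cs., Oláh, M., Lengyel, L.: On equidistant polytopes in the Euclidean space. arXiv:2112.08192 (2021)
17. Wilker, J.B.: Equidistant sets and their connectivity properties. Proc. Amer. Math. Soc. **47**, 446–452 (1975)
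18. Zajíček, L.: On the differentiation of convex functions in finite and infinite dimensional spaces. Czechoslovak Math. J. **29**, 340–348 (1979)
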